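\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}[2]{\mathcal{D}_{KL}(#1\Vert #2)}
\newcommand{\TV}[1]{\Vert #1\Vert_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Cluster Representatives under Heavy-Tailed Noise for Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster of hypotheses can be eliminated by a single Wald Test, with no increase in the threshold, if it has a representative whose likelihood ratio against the competitor has mean at most one throughout the cluster. Known constructions rely on monotone likelihood ratios or on exponential families. We ask which additive noise laws admit such representatives. We prove that the Euclidean projection onto the convex hull of the cluster is a valid representative whenever the noise density is $1/G(|x|^2)$ with $G$ convex and log-concave. This covers multivariate Cauchy and Student noise with any number of degrees of freedom.

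We further establish: (i) a sequential test between convex clusters that is first-order optimal at every signal and keeps its error bound when the signal moves adversarially; (ii) sharpness of both conditions on $G$; (iii) a converse for smooth noise in dimension at least two, by which the divergence between shifts must be radial and at most that of the Gaussian with the same Fisher information, and independent coordinates must be Gaussian; and (iv) a sharp convexity criterion for scalar parameters.
\end{abstract}

\section{Introduction}
Sequential Hypothesis Testing (SHT) lets a decision maker (DM) stop sampling once the evidence suffices. For two hypotheses, Wald's test \cite{Wald} accumulates a Log-Likelihood Ratio (LLR) until it crosses a threshold $\pm\gamma$, and errs with probability at most $e^{-\gamma}$. Armitage \cite{Armitage} treated several hypotheses by running all pairwise comparisons, and Chernoff \cite{Chernoff} allowed the DM to choose among experiments.

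Vershinin, Cohen, and Gurewitz \cite{VCG} proposed to eliminate whole clusters of hypotheses at once. Their $\Phi$-$\Delta$ algorithm runs Wald Tests between cluster representatives. The true hypothesis $\theta$ is then usually neither its own representative $k$ nor the competitor $i$. Wald's error bound nevertheless survives if
\begin{equation}
\label{eq:safe}
\E_\theta\left[f_i/f_k\right]\le 1 .
\end{equation}
They prove \eqref{eq:safe} for the boundary hypotheses of clusters in a Scalar Exponential Family (SEF) \cite[Lemma~3]{VCG}. They leave open other families, multidimensional distributions, and virtual representatives, that is, representatives that are not themselves hypotheses.

Inequality \eqref{eq:safe} says that $f_i/f_k$ is an e-variable for the cluster. For a scalar parameter, it follows from a monotone likelihood ratio \cite{Safe,GK}. Chen \cite{Chen} studies one-sided Wald Tests under unimodality of the likelihood of the whole sample. Cauchy samples have neither property. For vector parameters, the results we know concern exponential families: the Gaussian, Poisson, and discrete schemes of Goldenshluger, Juditsky, and Nemirovski \cite{GJN}, the full exponential nulls of Gr\"unwald \emph{et al.} \cite{Simple}, and the convexly constrained Gaussians of Tse \cite{Tse}, who also gives counterexamples. In general, the best denominator in \eqref{eq:safe} is the reverse information projection of $f_i$ onto all \emph{mixtures} of the cluster \cite{Li,Safe}, which rarely has an explicit form.

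For heavy-tailed noise, the closest work is that of Guigues, Juditsky, and Nemirovski \cite{Euclid}. They find the closest points of two convex sets and apply a monotone function to the projection of each sample on the line through these points. This gives fixed-sample tests that are valid for broad classes of noise, but it discards all coordinates except one.

In this paper, we ask for which additive noise laws every cluster has a representative satisfying \eqref{eq:safe}. On the line, monotone likelihood ratios correspond to log-concave noise, which suggests that light tails help and heavy tails hurt. In higher dimensions this turns out to be reversed. The results are as follows.
\begin{itemize}
\item For a class of spherically symmetric laws containing the Gaussian and all multivariate Student laws, \eqref{eq:safe} holds whenever the triangle $\theta,k,i$ has a right or obtuse angle at $k$ (Theorem~\ref{thm:main}). Hence the reverse information projection onto any convex set of locations is a single location, the nearest one.
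\item The resulting test is first-order optimal at every signal, and it tolerates signals that move within their cluster (Theorems~\ref{thm:error} and~\ref{thm:samples}). Under Student noise, its advantage over tests that use the projection of \cite{Euclid} can be arbitrarily large (Section~\ref{sec:examples}).
\item For smooth noise in dimension $d\ge2$, representatives always exist if and only if the same angle rule holds in the Fisher metric. This excludes densities proportional to $e^{-|x|^p}$ with $p>2$, and all non-Gaussian noise with independent coordinates (Theorem~\ref{thm:converse}). Neither condition defining our class can be relaxed (Theorem~\ref{thm:sharp}).
\item For a scalar parameter, convexity of $1/f_\theta(x)$ in $\theta$ gives both contiguous clusters and valid boundary representatives (Theorem~\ref{thm:scalar}). This covers the SEF and scalar Student noise together.
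\end{itemize}

\section{System Model}

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, $\KL{p}{q}$ for the Kullback--Leibler divergence, and $\TV{p-q}=1-\int\min\{p,q\}$ for the total variation distance. Logarithms are natural. The projection onto a closed convex set $C$ is $\Pi_C$. It satisfies
\begin{equation}
\label{eq:proj}
\ip{\theta-\Pi_C(i)}{i-\Pi_C(i)}\le0\qquad\text{for all }\theta\in C.
\end{equation}
In bounds on the number of samples, $o(1)$ refers to $\gamma\to\infty$ with everything else fixed.

\subsection{Model}
Within one iteration of an elimination algorithm the action is fixed, so we omit it from the notation. The noise $X$ has a known, positive, continuous density $f=e^{-\phi}$ on $\R^d$. A hypothesis is a location $\theta\in\R^d$, under which a sample has density $f_\theta(x)=f(x-\theta)$. Define
\[
K(u,v)\triangleq\int\frac{f_uf_v}{f_0}\,dx,\qquad D(u)\triangleq\KL{f_u}{f_0}.
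\]
Then $\E_\theta[f_i/f_k]=K(\theta-k,i-k)$ and $\KL{f_i}{f_k}=D(i-k)$. The symmetric quantity $K-1$ is the $\chi^2$-codivergence of \cite{Codiv}.

Let $S$ be a set of locations and let $i\notin\conv S$. A point $k\in\conv S$ is a \emph{safe representative} of $S$ against $i$ if \eqref{eq:safe} holds for every $\theta\in S$. We require $k\in\conv S$ so that safety cannot be bought by moving $k$ toward $i$, which would slow the test. The noise is \emph{representable} if every nonempty finite $S$ has a safe representative against every $i\notin\conv S$. Representability is invariant under invertible linear maps, so results on spherical noise extend to elliptical noise.

In an iteration, the DM is given disjoint nonempty compact convex sets $C_0,C_1$, typically the hulls of two clusters. It observes $Y_n=\theta_n+X_n$ with $X_n\sim f$, and must discard the set that does not contain the signal. The signal is \emph{constant} if $\theta_n\equiv\theta$. It is \emph{moving} if the $\theta_n$ are arbitrary random points of one of the two sets, subject only to $X_n$ being independent of $(\theta_1,\dots,\theta_n,X_1,\dots,X_{n-1})$. Moving signals model, for example, fading that changes from sample to sample.

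We use two assumptions, each only where it is stated.
\begin{enumerate}[label=(A\arabic*)]
\item (Shape) $f(x)=1/G(|x|^2)$, where $G:[0,\infty)\to(0,\infty)$ is convex and $\ln G$ is concave.
\item (Regularity) $\phi\in C^2$, and for every $R>0$,
\[
\E\sup_{|u|\le R}\left(|\phi|+|\nabla\phi|^2+\Vert\nabla^2\phi\Vert\right)(X+u)<\infty .
\]
\end{enumerate}
The first is used for the positive results and the second for the converse. Under (A1), $G$ is increasing. Otherwise the concave function $\ln G$ would be eventually non-increasing, and $f$ would not be integrable.

Gaussian noise satisfies (A1). Student noise with $\nu$ degrees of freedom has $G(t)\propto(1+t/\nu)^{(\nu+d)/2}$, so for $d\ge2$ it satisfies (A1) for every $\nu>0$.

\section{Preliminaries}

\subsection{Two Classical Inequalities}
Ville's inequality \cite{Ville} states that a nonnegative supermartingale starting at one ever reaches $e^\gamma$ with probability at most $e^{-\gamma}$.

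We also use Wald's lower bound \cite{Wald} in the following form. Let the samples be i.i.d.\ with density $p$ or $q$, and let a test have stopping time $N$ with $\E_pN<\infty$. If some decision is made with probability at least $1-e^{-\gamma}$ under $p$ and at most $e^{-\gamma}$ under $q$, then
\begin{equation}
\label{eq:wald}
\E_p[N]\,\KL{p}{q}\ge(1-e^{-\gamma})\gamma-\ln2 .
\end{equation}

\subsection{Safety and Divergence}
Let $W=\phi(X+u)-\phi(X+u-v)$. This variable is integrable under (A2), and also under (A1) by Lemma~\ref{lem:moment} below. Since $K(u,v)=\E e^W$ and $\E W=D(u)-D(u-v)$,
\begin{equation}
\label{eq:gap}
K(u,v)\le1\iff \E\left[e^W-1-W\right]\le D(u-v)-D(u).
\end{equation}
The expectation on the right is nonnegative. It is positive when $v\ne0$, because a density cannot be periodic.

Taking $u=i-k$ and $v=\theta-k$, and using the symmetry of $K$, we see that a safe representative of a convex set minimizes $\KL{f_i}{f_\theta}$ over that set. The difficulty lies in deciding whether the minimizer is safe.

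\section{Cluster Representatives Beyond the Exponential Family}

\subsection{Scalar Parameters}
We begin with an observation that holds on any sample space. As in \cite{VCG}, the clusters of a finite set of hypotheses are the connected components of the graph that joins two hypotheses at total variation distance at most $\varepsilon$.

\begin{theorem}[Boundary Representatives]
\label{thm:scalar}
Let $\{f_\theta\}$ be positive densities indexed by an interval, with $\theta\mapsto1/f_\theta(x)$ convex for every $x$. Then:
\begin{enumerate}
\item Inequality \eqref{eq:safe} holds whenever $k$ lies between $\theta$ and $i$.
\item The clusters are contiguous in the parameter.
\end{enumerate}
For every $p>1$, part 1) fails for some symmetric location family on $\R$ with $f^{-p}$ convex.
\end{theorem}
\begin{IEEEproof}
The function $k\mapsto\int f_\theta f_i/f_k$ is convex and equals one at $k=\theta$ and at $k=i$. This proves 1).

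For $k$ between $\theta$ and $i$, convexity gives $f_k\ge\min\{f_\theta,f_i\}$, and hence $\TV{f_\theta-f_k}\le\TV{f_\theta-f_i}$. If a hypothesis $k$ lies between two members of a cluster, then it lies between the endpoints of some edge on a path joining them. It is therefore adjacent to those endpoints, which proves 2). The counterexample is given in Appendix~\ref{app:scalar}.
\end{IEEEproof}

In an SEF, $1/f_\theta(x)$ is log-convex in the natural parameter. Theorem~\ref{thm:scalar} thus recovers the contiguity and safety statements of \cite[Lemma~3]{VCG}, without requiring a monotone sufficient statistic. For location families, its hypothesis describes Borell's convex measures on the line \cite{Borell}, which include all Student laws.

\subsection{Vector Locations}
Convexity alone handles only collinear triples. To go further, we complete a right triangle to a rectangle and average over the symmetries of the rectangle. The resulting integrand factors.

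\begin{lemma}[Rectangle Identity]
\label{lem:rect}
Let $f$ be spherically symmetric, let $u,v\ne0$ be orthogonal, and let $z=u+v$. Then, with both sides allowed to be $+\infty$,
\begin{equation}
\label{eq:rect}
4\left(K(u,v)-1\right)=\int\left(f_uf_v-f_0f_z\right)\left(\frac1{f_0}+\frac1{f_z}-\frac1{f_u}-\frac1{f_v}\right)dx .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Reflection in the perpendicular bisector of $[0,u]$ exchanges $f_0$ with $f_u$, and $f_v$ with $f_z$. Reflection in the bisector of $[0,v]$ exchanges $f_0$ with $f_v$, and $f_u$ with $f_z$. Both preserve Lebesgue measure, so
\[
K(u,v)=\int\frac{f_uf_v}{f_0}=\int\frac{f_0f_z}{f_u}=\int\frac{f_0f_z}{f_v}=\int\frac{f_uf_v}{f_z}.
\]
The integrand in \eqref{eq:rect} expands to the sum of these four integrands minus $f_0+f_u+f_v+f_z$.
\end{IEEEproof}

The first factor in \eqref{eq:rect} is controlled by the concavity of $\ln G$, and the second by the convexity of $G$. This leads to the main result.

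\begin{theorem}[Obtuse-Angle Inequality]
\label{thm:main}
Under (A1),
\[
\E_\theta\left[f_i/f_k\right]\le1\qquad\text{whenever }\ip{\theta-k}{i-k}\le0 .
\]
\end{theorem}
\begin{IEEEproof}
\emph{Right angles.} We show that $K(u,v)\le1$ when $\ip{u}{v}=0$. If $u=0$ or $v=0$, then $K(u,v)=1$. Otherwise, fix $x$ and set $t_a=|x-a|^2$ for $a\in\{0,u,v,z\}$, where $z=u+v$. Then
\[
t_0+t_z-t_u-t_v=2\ip{u}{v}=0 .
\]
The interval with endpoints $t_0,t_z$ and the interval with endpoints $t_u,t_v$ have the same midpoint, so one contains the other. If the first contains the second, (A1) gives
\[
G(t_0)+G(t_z)\ge G(t_u)+G(t_v),\qquad G(t_0)G(t_z)\le G(t_u)G(t_v).
\]
The second factor in \eqref{eq:rect} is then nonnegative and the first is nonpositive. If the second interval contains the first, both signs are reversed. In either case the integrand is nonpositive, so $K(u,v)\le1$.

\emph{Obtuse angles.} Fix $\theta$ and $i$, and regard the representative as the variable:
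\[
h(k)\triangleq\E_\theta\left[f_i/f_k\right]=\int f_\theta(x)f_i(x)\,G(|x-k|^2)\,dx .
\]
Since $G$ is convex and increasing, $h:\R^d\to(0,\infty]$ is convex. The set $\{k:\ip{\theta-k}{i-k}\le0\}$ is the closed ball with diameter $[\theta,i]$. On its boundary the inner product is zero, so $h\le1$ there by the first part. The ball is the convex hull of its boundary, so $h\le1$ on the whole ball.
\end{IEEEproof}

\begin{corollary}
\label{cor:rep}
Assume (A1). Let $C$ be nonempty, closed, and convex, let $i\notin C$, and let $k=\Pi_C(i)$. Then $k$ is a safe representative of $C$ against $i$. In particular, the noise is representable. Moreover, $\KL{f_i}{g}\ge\KL{f_i}{f_k}$ for every mixture $g$ of $\{f_\theta:\theta\in C\}$.
\end{corollary}
\begin{IEEEproof}
Safety follows from \eqref{eq:proj} and Theorem~\ref{thm:main}. Averaging \eqref{eq:safe} over $\theta$ gives $\E_i[g/f_k]\le1$, so $\E_i\ln(f_k/g)\ge0$ by Jensen's inequality.
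\end{IEEEproof}

\subsection{The Test Between Two Clusters}
Algorithm~\ref{alg:test} has two variants. The \emph{fixed rule} uses a closest pair $(k_0,k_1)\in C_0\times C_1$. Each of these points is the projection of the other, so $L_0=-L_1$ and the procedure is one Wald Test between two virtual representatives.

The \emph{tracking rule} moves the representatives toward the data. Estimating the numerator from past samples is the device of Robbins and Siegmund \cite{RS}. Projecting an estimate onto the null family to obtain the denominator is the idea of Spector, Cand\`es, and Lei \cite{SCL}; see also \cite{Tse}. Theorem~\ref{thm:main} is what makes this projection valid here.

\begin{algorithm}[!htbp]
\caption{One Iteration with Virtual Representatives}
\label{alg:test}
\begin{algorithmic}[1]
\State $L_0\gets0$, $L_1\gets0$, $m\gets0\in\R^d$
\While{$\max\{L_0,L_1\}<\gamma$}
\State for $j=0,1$: $i_j\gets k_j$ (fixed rule) or $i_j\gets\Pi_{C_j}(m)$ (tracking rule)
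\State for $j=0,1$: $q_j\gets\Pi_{C_{1-j}}(i_j)$
\State observe the next sample $y$
\State for $j=0,1$: $L_j\gets L_j+\ln\left(f_{i_j}(y)/f_{q_j}(y)\right)$
\State $m\gets$ coordinatewise median of the samples of this iteration
\EndWhile
\State choose $j$ with $L_j\ge\gamma$ and discard $C_{1-j}$
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
We bound the error probability and the number of samples of Algorithm~\ref{alg:test}. We then examine which other noise laws could offer the same guarantees.

\subsection{Bounding the Error Probability}
\begin{theorem}[Error Probability]
\label{thm:error}
Assume (A1). Under either rule, for every $\gamma>0$ and every constant or moving signal, the set containing the signal is discarded with probability at most $e^{-\gamma}$.
\end{theorem}
\begin{IEEEproof}
Suppose the signal lies in $C_0$. Condition on the past and on $\theta_n$, which fixes $i_1$ and $q_1=\Pi_{C_0}(i_1)$. By Corollary~\ref{cor:rep}, the ratio $f_{i_1}(Y_n)/f_{q_1}(Y_n)$ has conditional mean at most one. Thus $e^{L_1}$ is a nonnegative supermartingale. Discarding $C_0$ requires $L_1\ge\gamma$, so Ville's inequality gives the bound. The case of $C_1$ is symmetric.
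\end{IEEEproof}

\subsection{Bounding the Expected Number of Samples}
Noise satisfying (A1) need not have a mean, but its LLRs have second moments.

\begin{lemma}
\label{lem:moment}
Under (A1), $\E\sup_{|u|\le R}|\phi(X+u)-\phi(X)|^2<\infty$ for every $R>0$. Moreover, $D(u)=\rho(|u|)$ for a finite, continuous, strictly increasing function $\rho$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:moment}.
\end{IEEEproof}

\begin{theorem}[Expected Number of Samples]
\label{thm:samples}
Assume (A1), and let the signal be a constant $\theta\in C_1$.
\begin{enumerate}
\item The fixed rule has $\E_\theta N\le(1+o(1))\gamma/\left(\rho(|\theta-k_0|)-\rho(|\theta-k_1|)\right)$, and the denominator is positive.
\item The tracking rule has $\E_\theta N\le(1+o(1))\gamma/\rho(\dist(\theta,C_0))$.
\item Every test whose error probability is at most $e^{-\gamma}$ for all constant signals in $C_0\cup C_1$ has $\E_\theta N\ge(1-o(1))\gamma/\rho(\dist(\theta,C_0))$.
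\end{enumerate}
The same holds with the indices $0$ and $1$ exchanged.
\end{theorem}
\begin{IEEEproof}
Part 3) is \eqref{eq:wald} with $p=f_\theta$ and $q=f_k$, where $k=\Pi_{C_0}(\theta)$. The upper bounds follow from the drift of $L_1$; the details are in Appendix~\ref{app:samples}.
\end{IEEEproof}

The fixed rule is therefore first-order optimal at the closest pair, and the tracking rule is so at every signal. Since the lower bound asks for reliability only under constant signals, protection against moving signals costs nothing to first order.

The binary-search error bound obtained in \cite{VCG} for the SEF also carries over.

\begin{corollary}
Assume (A1), and let $H\ge2$ hypotheses have distinct locations in $\R^d$. For $\delta\in(0,1)$, the true hypothesis can be identified with error probability at most $\delta$ by at most $\lceil\log_2H\rceil$ Wald Tests, each with threshold $\gamma=\ln(\lceil\log_2H\rceil/\delta)$.
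\end{corollary}
\begin{IEEEproof}
Order the locations by a linear functional that takes distinct values on them. In each iteration, split the surviving hypotheses into lower and upper halves. The halves have disjoint hulls, so the fixed rule applies. Theorems~\ref{thm:error} and~\ref{thm:samples} and the union bound complete the proof.
\end{IEEEproof}

The optimality in Theorem~\ref{thm:samples} concerns two given hulls. We do not claim that balanced splits minimize the total number of samples.

\subsection{Limits of Representability}
We first note that a failure of representability cannot be repaired by a different test. The argument is the standard first-order condition for the reverse information projection \cite{Li,Safe}.

\begin{proposition}
\label{prop:price}
Suppose $f$ satisfies (A2) and is not representable. Then there are a polytope $C_0$, a point $i\notin C_0$, and $c>1$ with the following property. Every test between $C_0$ and $\{i\}$ whose error probability is at most $e^{-\gamma}$ for all moving signals has
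\[
\E_iN\ge\frac{(c-o(1))\,\gamma}{\min_{\theta\in C_0}\KL{f_i}{f_\theta}} .
\]
\end{proposition}
\begin{IEEEproof}
Take a finite $S$ with no safe representative against some $i\notin C_0=\conv S$, and let $k$ attain the minimum above. Some $\theta\in S$ has $\E_i[f_\theta/f_k]>1$. Set $g_\epsilon=(1-\epsilon)f_k+\epsilon f_\theta$. As $\epsilon\downarrow0$, monotone convergence gives
\[
\frac{\KL{f_i}{f_k}-\KL{f_i}{g_\epsilon}}{\epsilon}
=\E_i\left[\frac{\ln\left(1+\epsilon(f_\theta/f_k-1)\right)}{\epsilon}\right]\longrightarrow\E_i[f_\theta/f_k]-1>0 .
\]
A moving signal can produce i.i.d.\ samples from $g_\epsilon$. Fix a small $\epsilon$ and apply \eqref{eq:wald} with $p=f_i$ and $q=g_\epsilon$.
\end{IEEEproof}

The next theorem assumes no symmetry of the noise. Under (A2), the Fisher information matrix $J=\E[\nabla\phi(X)\nabla\phi(X)^T]$ is finite. It is nonsingular, since a density cannot be constant along a direction. We may therefore choose linear coordinates in which $J$ is the identity.

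\begin{theorem}[Converse]
\label{thm:converse}
Let $d\ge2$, assume (A2), and let $J$ be the identity. Then $f$ is representable if and only if $K(u,v)\le1$ whenever $\ip{u}{v}\le0$. If $f$ is representable, then:
\begin{enumerate}
\item $D(u)=\rho(|u|)$ for a strictly increasing function $\rho$.
\item $\rho(r)\le r^2/2$ for all $r$. Equality at a single $r>0$ implies that $f$ is Gaussian.
\item If $f$ factors over a decomposition $\R^d=V_1\oplus V_2$ into nonzero subspaces, then $f$ is Gaussian.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We let the competitor approach the endpoint of a segment and expand \eqref{eq:gap}. The first order forces $D$ to be radial, and the second order bounds its derivative. The full proof is in Appendix~\ref{app:converse}.
\end{IEEEproof}

For $f\propto e^{-|x|^p}$ with $p>2$, Jensen's inequality gives $D(u)\ge|u|^p-\E|X|^p$. This noise is thus representable on the line and in no higher dimension. Likewise, independent Student or logistic coordinates are not representable, although each coordinate is.

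We finally show that (A1) cannot be widened. For $G\in C^2$ with $G'>0$, put $\psi=G'/G$ and define the \emph{shape} $\sigma=(1/\psi)'$. Then
\begin{equation}
\label{eq:shape}
(\ln G)''=-\sigma\psi^2,\qquad G''=(1-\sigma)\psi^2G ,
\end{equation}
so (A1) reads $0\le\sigma\le1$. The Gaussian has $\sigma\equiv0$, and Student noise has $\sigma\equiv2/(\nu+d)$.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $d\ge2$ and let $\Sigma$ be an interval containing $0$. All densities $1/G(|x|^2)$ whose shape takes values in $\Sigma$ are representable if and only if $\Sigma\subseteq[0,1]$.
\end{theorem}
\begin{IEEEproof}
Sufficiency is Corollary~\ref{cor:rep}. For necessity, we apply \eqref{eq:rect} to a small square, where the integrand has the sign of $\sigma(\sigma-1)$ to leading order. See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}
\emph{The representative is not least favorable.} Under Student noise, $f_i/f_k$ is bounded and tends to one at infinity. Hence $\E_\theta[(f_i/f_k)^\eta]\to1$ as $|\theta|\to\infty$, whereas $\E_k[(f_i/f_k)^\eta]<1$ for $0<\eta<1$. The likelihood ratio is therefore not stochastically largest under $k$. In particular, Theorem~\ref{thm:main} does not come from a least favorable pair in the sense of Huber and Strassen \cite{HS}.

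\emph{The cost of projecting the samples.} Write $\rho_d$ for the function $\rho$ of $d$-dimensional Student noise with $\nu$ degrees of freedom. Let $r=|k_1-k_0|$, and let the signal be $k_1$. Algorithm~\ref{alg:test} uses $(1+o(1))\gamma/\rho_d(r)$ samples on average.

The statistics in \cite{Euclid} depend only on the projections $\ip{Y_n}{k_1-k_0}/r$, whose noise is scalar Student. By \eqref{eq:wald}, any sequential test based on these projections needs at least $(1-o(1))\gamma/\rho_1(r)$ samples. The inequality $1+|a+b|^2\le2(1+|a|^2)(1+|b|^2)$, applied in both directions, gives $\rho_d(r)=(\nu+d)\ln r+O(1)$ as $r\to\infty$. Thus
\[
\lim_{r\to\infty}\frac{\rho_d(r)}{\rho_1(r)}=\frac{\nu+d}{\nu+1},
\]
which is unbounded in $d$. This gain uses knowledge of the noise law, which the tests of \cite{Euclid} do not need.

\emph{Gaussian noise of random power.} Let $X=Z/\sqrt\Lambda$, where $Z$ is standard Gaussian and $\Lambda>0$ is independent of $Z$, with law $P$ and $\E\Lambda^{d/2}<\infty$. Then $1/G(t)\propto\int\lambda^{d/2}e^{-\lambda t/2}P(d\lambda)$. By \eqref{eq:shape}, $\sigma(t)$ is the variance divided by the squared mean of the law proportional to $\lambda^{d/2}e^{-\lambda t/2}P(d\lambda)$. Assumption (A1) therefore holds in two further cases.
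\begin{itemize}
\item $P$ has a density $p$ with $\lambda^{d/2}p(\lambda)$ log-concave. Indeed, a log-concave law on $(0,\infty)$ has increasing failure rate, so its variance is at most its squared mean \cite{BP}.
\item $P$ is any law on $[a,b]$ with $b/a\le3+2\sqrt2$. Indeed, the first two moments of any law on $[a,b]$ satisfy $m_2\le(a+b)m_1-ab\le(a+b)^2m_1^2/(4ab)\le2m_1^2$.
\end{itemize}

\section{Conclusions}
Eliminating a cluster through one representative requires neither an exponential family nor a monotone likelihood ratio. Under multivariate Student noise, and more generally under (A1), the closest points of two hulls satisfy the same error bound as the boundary hypotheses of an SEF. In dimension at least two, the Gaussian is the extreme case: among smooth representable laws with given Fisher information, it alone has the largest divergence.

Two questions remain open. Theorem~\ref{thm:sharp} identifies the best condition on the range of the shape, but it does not decide every individual density whose shape leaves $[0,1]$. Also, Theorem~\ref{thm:converse} shows that the divergence of a representable law is elliptically symmetric, and we do not know whether the density itself must be.

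\appendices
\section{Deferred Proofs}

\subsection{The Counterexample in Theorem~\ref{thm:scalar}}
\label{app:scalar}
Let $\beta=1/p<1$, and fix $a>2$ so large that $2\left((a-2)/(2a)\right)^\beta>1$. For $\tau>0$, define the convex function
\[
U(x)=\tau+(|x|-1)_++(|x|-3a)_+^{2p},
\]
and let $f\propto U^{-\beta}$, so that $f^{-p}$ is convex. The integral of $U^{-\beta}$ over $[-1,1]$ is $2\tau^{-\beta}$. Its integral over the complement stays bounded as $\tau\to0$, since $\beta<1$ and the tails decay as $|x|^{-2}$. Hence $\Prb(|X|\le1)\to1$.

If $|x+a|\le1$, then $U(x)\ge a-2$ and $U(x-a)\le2a+\tau$. The mirror bounds hold if $|x-a|\le1$. Restricting the integral to these two disjoint intervals gives
\[
K(-a,a)\ge2\,\Prb(|X|\le1)\left(\frac{a-2}{2a+\tau}\right)^\beta .
\]
For small $\tau$ this exceeds one, so \eqref{eq:safe} fails for $(\theta,k,i)=(-a,0,a)$.

\subsection{Proof of Lemma~\ref{lem:moment}}
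\label{app:moment}
Let $\ell=\ln(G/G(0))$, which is concave and increasing with $\ell(0)=0$. Let $M(x)=\sup_{|u|\le R}|\phi(x+u)-\phi(x)|$. By continuity, $M$ is bounded on $|x|\le2R$.

For $|x|\ge2R$ and $|u|\le R$, the numbers $|x+u|^2$ and $|x|^2$ are at least $t_0=|x|^2/4$ and differ by at most $3R|x|$. On $[t_0,\infty)$, the slopes of $\ell$ are at most $\ell(t_0)/t_0\le4\ell(|x|^2)/|x|^2$. Therefore
\[
M(x)\le12R\,\ell(|x|^2)/|x| .
\]
We have $f\propto e^{-\ell}$, and $\ell^2e^{-\ell}\le c_d\,e^{-(1-1/d)\ell}$ for a constant $c_d$. By H\"older's inequality, $\int_{|x|\ge2R}M^2f$ is at most a constant times
\[
\left(\int f\,dx\right)^{1-1/d}\left(\int_{|x|\ge2R}|x|^{-2d}\,dx\right)^{1/d}<\infty .
\]

It follows by dominated convergence that $D(u)=\E[\phi(X+u)-\phi(X)]$ is finite and continuous. It is radial because $f$ is. For $u\ne0$ and $t>0$, Theorem~\ref{thm:main} gives $K(u,-tu)\le1$, and then \eqref{eq:gap} gives $D((1+t)u)>D(u)>0$.

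\subsection{Proof of Theorem~\ref{thm:samples}}
\label{app:samples}
Consider the tracking rule, and let the updates continue indefinitely. Let $\tau$ be the first time at which $L_1\ge\gamma$, so that $N\le\tau$. Let $Z_n$ be the $n$th increment of $L_1$, and let $m_n$ be the value of $m$ used to compute it. Given the past, $Z_n$ has mean $\mu(m_n)$, where
\[
\mu(m)=D\left(\theta-\Pi_{C_0}(\Pi_{C_1}(m))\right)-D\left(\theta-\Pi_{C_1}(m)\right).
\]
By Lemma~\ref{lem:moment} and compactness, $\mu$ is continuous and $|\mu|\le b$ for some finite $b$. For the same reasons, the conditional second moment of $Z_n$ is at most some finite $\Xi$. Also, $\mu^*\triangleq\mu(\theta)=\rho(\dist(\theta,C_0))>0$.

Fix $\epsilon\in(0,\mu^*/2)$. Each coordinate of $X$ is symmetric with positive density. If a coordinate of $m_n$ differs from that of $\theta$ by more than $s>0$, then at least half of the earlier samples deviate by more than $s$ in that direction, and each does so with probability less than $1/2$. Hoeffding's inequality shows that this has exponentially small probability in $n$. By continuity of $\mu$,
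\[
A\triangleq\sum_{n\ge1}\Prb\left(\mu(m_n)<\mu^*-\epsilon\right)<\infty ,
\]
and $A$ does not depend on $\gamma$.

Let $T=\min\{\tau,n_0\}$ for a positive integer $n_0$. Optional stopping gives
\[
\E\sum_{n\le T}Z_n=\E\sum_{n\le T}\mu(m_n)\ge(\mu^*-\epsilon)\E T-2bA .
\]
Before time $T$ the sum is below $\gamma$, and $Z_T\le(\sum_{n\le T}Z_n^2)^{1/2}$. Hence
\[
\E\sum_{n\le T}Z_n\le\gamma+\sqrt{\Xi\,\E T}\le\gamma+\epsilon\,\E T+\frac{\Xi}{4\epsilon}.
\]
Combining the two bounds and letting $n_0\to\infty$,
\[
\E_\theta N\le\frac{\gamma+2bA+\Xi/(4\epsilon)}{\mu^*-2\epsilon}.
\]
Since $\epsilon$ is arbitrary, part 2) follows.

For the fixed rule, the same argument applies with $A=0$ and the constant drift $\mu^*=\rho(|\theta-k_0|)-\rho(|\theta-k_1|)$. Since $k_1=\Pi_{C_1}(k_0)$, inequality \eqref{eq:proj} gives $|\theta-k_0|^2\ge|\theta-k_1|^2+|k_1-k_0|^2$. The drift is therefore positive, which proves part 1).

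\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}
If $K(u,v)\le1$ whenever $\ip{u}{v}\le0$, then $f$ is representable by \eqref{eq:proj}. Assume from now on that $f$ is representable.

Subscripts on $\phi$ denote directional derivatives. By (A2), $D(u)=\E\phi(X+u)-\E\phi(X)$ is $C^2$, and we may differentiate under the expectation. The function $f\,\phi_w(\cdot+u)$ and its derivative in direction $w$ are both integrable, so that derivative integrates to zero. Thus
\begin{equation}
\label{eq:parts}
\partial_w^2D(u)=\E\phi_{ww}(X+u)=\E\left[\phi_w(X+u)\phi_w(X)\right].
\end{equation}
In particular, $\nabla^2D(0)=J$. Also $\nabla D(0)=0$, since $D$ is minimal at $0$.

\subsubsection{Representatives of segments}
Let $C=[0,u]$ and $v\notin C$. Take increasing finite subsets of $C$ with dense union, and let $k$ be a limit point of their safe representatives against $v$. By Fatou's lemma, $K$ is lower semicontinuous. Hence $K(\theta-k,v-k)\le1$, first for $\theta$ in the dense union and then for all $\theta\in C$. By \eqref{eq:gap}, $k$ minimizes $\theta\mapsto D(v-\theta)$ on $C$. We conclude that, for $v\ne0$,
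\begin{equation}
\label{eq:segment}
D(v-\theta)>D(v)\ \text{ for all }\theta\in[0,u]\setminus\{0\}\quad\Longrightarrow\quad K(u,v)\le1 .
\end{equation}
Here the premise ensures that $v\notin[0,u]$, because $D(0)=0$.

\subsubsection{Nearby competitors}
Let $B$ be an open ball around $0$ on which $D$ is strictly convex. The function $y\mapsto\TV{f_y-f_0}$ is continuous, positive for $y\ne0$, and tends to one at infinity. Pinsker's inequality therefore gives $\inf_{y\notin B}D(y)>0$. Choose $r_0>0$ so that $D(v)$ is below this infimum for $|v|<r_0$.

Suppose that $0<|v|<r_0$ and $\ip{\nabla D(v)}{u}\le0$, and let $\theta\in[0,u]\setminus\{0\}$. If $v-\theta\notin B$, then $D(v-\theta)>D(v)$ by the choice of $r_0$. If $v-\theta\in B$, strict convexity gives $D(v-\theta)>D(v)-\ip{\nabla D(v)}{\theta}\ge D(v)$. By \eqref{eq:segment}, for every $u\in\R^d$,
\begin{equation}
\label{eq:local}
0<|v|<r_0\ \text{ and }\ \ip{\nabla D(v)}{u}\le0\quad\Longrightarrow\quad K(u,v)\le1 .
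\end{equation}
Up to this point we have used only that $J$ is nonsingular.

\subsubsection{The divergence is radial}
Fix $u\ne0$ and $w$ with $\ip{u}{w}<0$. Since $\nabla D(tw)=tw+o(t)$, implication \eqref{eq:local} gives $K(u,tw)\le1$ for small $t>0$. By \eqref{eq:gap}, $D(u-tw)\ge D(u)$, and so $\ip{\nabla D(u)}{w}\le0$.

By continuity, the last inequality also holds for every $w\perp u$. Applying it to both $w$ and $-w$ shows that $\nabla D(u)$ is parallel to $u$. Spheres are connected for $d\ge2$, so $D(u)=\rho(|u|)$ for some function $\rho$ that is $C^2$ on $(0,\infty)$.

\subsubsection{The second-order inequality}
Let $|u|=r>0$ and let $w\perp u$ be a unit vector. Since $\nabla D(tw)$ is parallel to $w$, implication \eqref{eq:local} gives $K(u,tw)\le1$ for small $t>0$. Divide the corresponding inequality in \eqref{eq:gap} by $t^2/2$ and let $t\to0$. The nonnegative integrand tends pointwise to $\phi_w(X+u)^2$. The right-hand side tends to $\partial_w^2D(u)=\rho'(r)/r$. Fatou's lemma gives
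\begin{equation}
\label{eq:second}
\E\left[\phi_w(X+u)^2\right]\le\rho'(r)/r .
\end{equation}
The left-hand side is positive, so $\rho$ is strictly increasing. This proves 1).

If $\ip{u}{v}\le0$ and $v\ne0$, then $|v-\theta|>|v|$ for all $\theta\in[0,u]\setminus\{0\}$. Part 1) and \eqref{eq:segment} now give $K(u,v)\le1$. Since also $K(u,0)=1$, the stated equivalence follows.

\subsubsection{Proof of 2)}
Let $u$, $w$, and $r$ be as in \eqref{eq:second}. Combining \eqref{eq:parts}, \eqref{eq:second}, and $\E[\phi_w(X)^2]=1$ yields
\begin{equation}
\label{eq:deficit}
\E\left[\left(\phi_w(X+u)-\phi_w(X)\right)^2\right]\le\frac{\rho'(r)}r-2\frac{\rho'(r)}r+1=1-\frac{\rho'(r)}r .
\end{equation}
Hence $\rho'(r)\le r$, and $\rho(r)\le r^2/2$.

Suppose equality holds at some $r_1>0$. Then $\rho'(r)=r$ on $(0,r_1]$. Since $f>0$ and $\nabla\phi$ is continuous, \eqref{eq:deficit} gives $\phi_w(x+u)=\phi_w(x)$ for all $x$ and all $u\perp w$ with $|u|\le r_1$. Thus $w^T\nabla^2\phi(x)u=0$ for all orthogonal $u,w$, so $\nabla^2\phi(x)$ is a scalar $c(x)$ times the identity.

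Each partial derivative $\partial_j\phi$ then depends only on $x_j$. So $c=\partial_1^2\phi$ depends only on $x_1$, and $c=\partial_2^2\phi$ depends only on $x_2$. Therefore $c$ is constant and $f$ is Gaussian.

\subsubsection{Proof of 3)}
If $f$ factors, then $D(u_1+u_2)=D(u_1)+D(u_2)$ for $u_j\in V_j$. Since $\nabla^2D(0)$ is the identity, $V_1\perp V_2$. By 1),
\[
\rho(\sqrt{s+t})=\rho(\sqrt s)+\rho(\sqrt t)\qquad\text{for all }s,t\ge0 .
\]
A continuous additive function is linear, and the Hessian at $0$ fixes the constant. Hence $\rho(r)=r^2/2$, and $f$ is Gaussian by 2).

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
Let $s\in\Sigma\setminus[0,1]$, so that $s(s-1)>0$. For a continuous function $\chi:[0,\infty)\to[0,1]$ supported in $[1,2]$, define
\[
\sigma=s\chi,\qquad\frac1{\psi(t)}=1+|s|+\int_0^t\sigma,\qquad G(t)\propto\exp\int_0^t\psi .
\]
Then $1\le1/\psi\le1+2|s|$, and $G$ has shape $\sigma$, which takes values in $\Sigma$. The function $\ln G$ is $C^2$ and is affine on $[2,\infty)$. After normalization, $f(x)=1/G(|x|^2)$ is a density satisfying (A2).

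Apply \eqref{eq:rect} with $u=\epsilon e_1$ and $v=\epsilon e_2$, where $e_1,e_2$ are coordinate vectors and $0<\epsilon\le1$. For $|x|\ge3$, all four squared distances exceed $2$. There $\ln G$ is affine, so $f_uf_v=f_0f_z$ and the integrand vanishes. On $|x|\le3$, Taylor's theorem and \eqref{eq:shape} give, uniformly as $\epsilon\to0$,
\begin{align*}
\epsilon^{-2}\left(f_uf_v-f_0f_z\right)&\to f^2\,\partial_1\partial_2\phi=-4x_1x_2\,\sigma\psi^2f^2,\\
\epsilon^{-2}\left(\frac1{f_0}+\frac1{f_z}-\frac1{f_u}-\frac1{f_v}\right)&\to\partial_1\partial_2\frac1f=4x_1x_2\,(1-\sigma)\psi^2/f ,
\end{align*}
where $\sigma$ and $\psi$ are evaluated at $|x|^2$. Therefore
\[
\lim_{\epsilon\to0}\frac{K(\epsilon e_1,\epsilon e_2)-1}{\epsilon^4}=4\int_{1\le|x|^2\le2}x_1^2x_2^2\,\psi^4\,\sigma(\sigma-1)\,f\,dx .
\]
On this annulus, $\psi^4f$ is bounded above and below by positive constants that do not depend on $\chi$. The integral is thus positive if $\chi=1$ on all of $[1,2]$ except a set of sufficiently small measure.

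For such a $\chi$, we have $K(\epsilon e_1,\epsilon e_2)>1$ for all small $\epsilon$. But $D$ is radial, so $\ip{\nabla D(\epsilon e_2)}{\epsilon e_1}=0$. If $f$ were representable, this would contradict \eqref{eq:local}.

\end{document}
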